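# Parameter-free Mann iterations with optimal rates for discontinuous accretive and pseudocontractive operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a step-size rule for the Mann iteration which evaluates the operator once per step and uses no constant of the operator or of the space. Let $T:X\to X$ be strongly pseudocontractive with constant $k\in(0,1]$ and fixed point $x^*$. If $X$ is uniformly smooth and $T$ is bounded on bounded sets, the iterates converge strongly to $x^*$. If moreover $X$ is $p$-smooth with constant $G_p$, then $\limsup n^{1-1/p}\|x_n-x^*\|\le G_p^{1/p}M^*/k$, where $M^*$ is the size of the jump of $T$ at $x^*$. In $p$-smooth spaces a damped variant satisfies the same estimate without the boundedness assumption. In infinite-dimensional Hilbert spaces no deterministic method can guarantee a smaller constant, even if it knows $k$ and a bound for $M^*$. In $\ell_p$, $1<p\le2$, the exponent is optimal in the worst case among deterministic methods.*

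**Key words:** *Mann iterations, strongly accretive mappings, strongly pseudocontractive mappings, parameter-free methods, optimal rates, $p$-smooth Banach spaces*

**AMS subject classifications:** Primary 47H06, 47J25; Secondary 47H10, 65J15

## 1. Introduction

Let $S$ be a strongly accretive, possibly discontinuous operator on a real Banach space $X$. The solutions of

$$Sx=f$$

are the fixed points of the strong pseudocontraction $Tx=f+x-Sx$. We approximate such a fixed point $x^*$ by the Mann iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n, \tag{1}$$

and ask how much one has to know about $T$ and $X$ in order to choose $(\alpha_n)$ optimally.

Our starting point is a theorem of Kazimierski [10, Theorem 3.2]. He constructed an adaptive sequence $(\alpha_n)$ for which (1) converges whenever $X$ is $p$-smooth and the strong pseudocontraction $T$ has a fixed point and is bounded on bounded sets. His rule needs the pseudocontractivity constant $k$, the exponent $p$, the smoothness constant $G_p$ and a bound for $\|x_0-x^*\|$. The theorem gives no rate.

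Convergence alone can be obtained with less information. Chidume [2] proved it on bounded convex subsets of uniformly smooth spaces, with steps independent of the operator and the space. See also Nevanlinna and Reich [14], and Kohlenbach and Powell [11] for quantitative results of this kind. However, the speed of a prescribed sequence depends on how well it fits $k$. For $\alpha_n=1/(n+1)$ and $Tx=(1-k)x$ with $k<1$, the error has the order $n^{-k}$.

In Hilbert spaces the rate $O(n^{-1/2})$ goes back to Bruck [1]. The closest earlier work on rates is that of Dunn [7]. His steps depend on the history of the iteration and give $O(n^{-1/2})$ for operators bounded on bounded sets, $o(n^{-1/2})$ under continuity at $x^*$, and linear convergence under a Lipschitz condition at $x^*$. As far as we know, such rates for discontinuous operators have been obtained only with $k$ given.

There are related results for narrower problems. Levy [12] minimizes strongly convex functions, smooth or not, with a known modulus. Jiang, Tang and Zhang [9] give optimal parameter-free methods for convex minimization with unknown growth. Tran-Dinh, Anh and Tien [15] treat contractions of a Hilbert space with an unknown factor.

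The purpose of this paper is to show that the optimal rate requires none of the four inputs of [10]. Let $k\in(0,1]$ and $q=p/(p-1)$, and put

$$M^*=\lim_{\varepsilon\downarrow0}\ \sup_{\|x-x^*\|\le\varepsilon}\|x-Tx\|.$$

- Under the hypotheses of [10, Theorem 3.2], a Mann iteration whose only input is $x_0$ satisfies
$$\limsup_{n\to\infty}n^{1/q}\|x_n-x^*\|\le G_p^{1/p}M^*/k .$$
It is faster if $T$ satisfies a Hölder or Lipschitz condition at $x^*$, and it obeys an explicit estimate for finite $n$. Convergence persists if $X$ is only uniformly smooth (Theorem 3.4).
- In $p$-smooth spaces a damped variant has the same asymptotic rates for every strong pseudocontraction $T:X\to X$ with a fixed point. On closed convex subsets, local boundedness of $T$ is sufficient (Theorem 4.3).
- Among all deterministic methods, the constant above is optimal in infinite-dimensional Hilbert spaces, and the exponent $1/q$ is optimal in the worst case in $\ell_p$, $1<p\le2$. Every nonsmooth space contains a compact convex set on which no deterministic method converges for all strong pseudocontractions with a fixed point (Section 5).

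Our steps are weighted by inverse squared residuals, as in [12]. We replace $k$ by the smallest accretivity quotient observed between two iterates. Estimating constants from the iterates is a familiar device (cf. e.g. [15]). The difficulty here is that the observed quotient may stay far above $k$ forever, whereas the usual analysis needs a lower bound for $k$. The main point of the proof is that this overestimate does no harm.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of $X$, $T:C\to C$, and $A=I-T$. For $p>1$ the duality mapping is

$$J_p(x)=\{\xi\in X^*:\langle x,\xi\rangle=\|x\|^p,\ \|\xi\|=\|x\|^{p-1}\}.$$

We write $J=J_2$. These mappings are odd, $J$ is homogeneous, and $J_p(x)=\|x\|^{p-2}J(x)$ for $x\ne0$. A uniformly smooth space is reflexive, and its mapping $J$ is single-valued and uniformly continuous on bounded sets [3]. In such a space convexity of the squared norm gives

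$$\|x-y\|^2\le\|x\|^2-2\langle y,J(x-y)\rangle. \tag{2}$$

**Definition 2.1.** *We call $T$ strongly pseudocontractive, and $A$ strongly accretive, with constant $k>0$ if for all $x,y\in C$ some $j\in J(x-y)$ satisfies*

$$\langle Ax-Ay,j\rangle\ge k\|x-y\|^2 .$$

*If this holds with $k=0$, then $A$ is called accretive.*

Since $k$ may be decreased, we always take $k\in(0,1]$. The definition is unchanged if $J$ and the exponent $2$ are replaced by $J_p$ and $p$. A fixed point $x^*$ satisfies $k\|x-x^*\|\le\|Ax\|$ for all $x\in C$, so it is unique.

**Definition 2.2.** *Let $1<p\le2$. The space $X$ is $p$-smooth with constant $G_p$ if*

$$\|x-y\|^p\le\|x\|^p-p\langle y,J_p(x)\rangle+G_p\|y\|^p\qquad(x,y\in X). \tag{3}$$

Such spaces are uniformly smooth, and $x=0$ shows that $G_p\ge1$. Hilbert spaces have $p=2$ and $G_2=1$. For $1<r<\infty$ the spaces $\ell_r$ and $L_r$ are $\min\{r,2\}$-smooth [16].

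We shall use two known results, and recall their short proofs.

**Lemma 2.3** (Fitzpatrick, Hess and Kato [8]). *If $X$ is uniformly smooth and $A:X\to X$ is accretive, then $A$ is locally bounded.*

**Proof.** Let $x_n\to x$. Then $\omega_n=\sup_{\|y\|\le1}\|J(y+x-x_n)-J(y)\|\to0$. For $\|y\|\le1$, accretivity at $x+y$ and $x_n$ yields

$$\langle Ax_n,J(y)\rangle\le(1+\omega_n)\|A(x+y)\|+\omega_n\|Ax_n\|.$$

The functionals $J(y)$ fill the dual unit ball. By the uniform boundedness principle $\|Ax_n\|\le c(1+\omega_n\|Ax_n\|)$ for some $c$. Hence $(Ax_n)$ is bounded. □

**Lemma 2.4** (Debrunner and Flor [6]). *Let $K$ be a nonempty closed bounded convex subset of a Hilbert space $X$. Let $\Gamma\subset X\times K$ be monotone, that is, $\langle b-b',x-x'\rangle\ge0$ for all $(x,b),(x',b')\in\Gamma$. Then for each $x\in X$ there is $b\in K$ such that $\Gamma\cup\{(x,b)\}$ is monotone.*

**Proof.** By weak compactness we may assume that $\Gamma=\{(x_i,b_i)\}$ is finite. For probability vectors $\lambda,\mu$ put $\Phi(\lambda,\mu)=\sum_{l,i}\lambda_l\mu_i\langle b_l-b_i,x-x_i\rangle$. Symmetrization gives $\Phi(\mu,\mu)\ge0$. The minimax theorem provides $\lambda$ with $\Phi(\lambda,\cdot)\ge0$, and we take $b=\sum\lambda_lb_l$. □

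## 3. Parameter-free Mann iterations on the whole space

In Sections 3 and 4, $X$ is uniformly smooth and $T$ is strongly pseudocontractive with constant $k$ and fixed point $x^*$. For the iteration (1) we write

$$v_n=Ax_n,\quad r_n=\|v_n\|,\quad z_n=x_n-x^*,\quad e_n=\|z_n\|,\quad t_n=\alpha_nr_n .$$

If $X$ is $p$-smooth, (3) gives for every $y\in X$

$$\|x_{n+1}-y\|^p\le\|x_n-y\|^p-p\alpha_n\langle v_n,J_p(x_n-y)\rangle+G_pt_n^p. \tag{4}$$

In a Hilbert space, (4) with $y=x^*$ suggests the step $ke_n^2/r_n^2$. We substitute an observed constant $k_n$ for $k$ and a number $1/(k_n^2\Lambda_n)$ for $e_n^2$, and we add a damping term $g_n$.

**Algorithm 3.1 [Parameter-free Mann iteration].**

$(S_0)$ *Take any $x_0\in C$ and put $n=0$.*

$(S_1)$ *If $r_n=0$, stop. Otherwise let $k_n$ be the minimum of $1$ and all the quotients*

$$\frac{\langle v_i-v_m,J(x_i-x_m)\rangle}{\|x_i-x_m\|^2},\qquad i,m\le n,\quad x_i\ne x_m .$$

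$(S_2)$ *If $n=0$ or $k_n<\frac9{10}k_s$, put $s=n$ and reset $\Lambda_n=r_n^{-2}$.*

$(S_3)$ *With $g_n=2$, put*

$$\alpha_n=\frac1{g_n+k_n\Lambda_nr_n^2},\qquad\Lambda_{n+1}=(1+k_n\alpha_n)\Lambda_n .$$

$(S_4)$ *Compute $x_{n+1}$ from (1), increase $n$ by one and return to $(S_1)$.*

If the algorithm stops, it has found $x^*$. In asymptotic statements we therefore assume that it does not stop.

A *phase* consists of the indices from one reset up to, but not including, the next. The sequence $(k_n)$ is nonincreasing, with a limit $k_\infty\ge k$. Since $\ln(10/9)>1/10$, there are at most $1+10\ln(1/k)$ phases.

The next two lemmas hold for any $C$ and any numbers $g_n\ge2$. Put $a_n=k_n\alpha_n$. Then $a_n\le\alpha_n\le1/2$, and in particular the iterates remain in $C$.

**Lemma 3.2.** *If $i$ and $i+1$ lie in the same phase, then*

$$\Lambda_{i+1}-\Lambda_i=\Big(r_i^2+\frac{g_i}{k_i\Lambda_i}\Big)^{-1},\qquad k_i^2t_i^2\le\frac{\Lambda_{i+1}-\Lambda_i}{\Lambda_{i+1}^2}. \tag{5}$$

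*If $m<n$ lie in the same phase, $1<p\le2$ and $1/2<\theta\le1$, then*

$$\sum_{i=m}^{n-1}t_i^p\le\frac{(n-m)^{1-p/2}}{(k_n^2\Lambda_m)^{p/2}},\qquad
\sum_{i=m}^{n-1}\Big(\frac{\Lambda_{i+1}}{\Lambda_n}\Big)^{p\theta}t_i^p\le\frac{(n-m)^{1-p/2}}{((2\theta-1)k_n^2\Lambda_n)^{p/2}}. \tag{6}$$

**Proof.** The identity follows from $(S_3)$. Moreover,

$$a_i\Lambda_ir_i^2=1-g_i\alpha_i\le1-2a_i\le(1+a_i)^{-2}.$$

Multiplication by $a_i/\Lambda_i$ gives the inequality in (5). For $0\le\theta\le1$ we deduce

$$k_n^2\sum_{i=m}^{n-1}\Lambda_{i+1}^{2\theta}t_i^2\le\int_{\Lambda_m}^{\Lambda_n}\lambda^{2\theta-2}\,d\lambda .$$

Use this with $\theta=0$ and with $\theta>1/2$, and apply Hölder's inequality. □

The following estimate is valid however large $k_n/k$ may be. It needs no boundedness of $T$.

**Lemma 3.3.** *Let $X$ be $p$-smooth. If a phase begins at $s$ and contains $n>s$, then*

$$e_n\le\frac{62\,G_p^{1/p}\,(n-s)^{1/p-1/2}}{k\sqrt{\Lambda_n}} .$$

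**Proof.** Put

$$\kappa=k_n,\qquad\tau=\frac k\kappa\le1,\qquad\delta=\frac{G_p^{1/p}(n-s)^{1/p-1/2}}{\kappa\sqrt{\Lambda_n}} .$$

We must show that $e_n\le62\delta/\tau$. For $s\le i,m\le n$ we have $\frac9{10}k_i\le\kappa$ and

$$\langle v_i-v_m,J_p(x_i-x_m)\rangle\ge\kappa\|x_i-x_m\|^p. \tag{7}$$

All sums in this proof run over $s,\dots,n-1$.

*Weights.* Define

$$P_n=1,\qquad P_i=\big(1-\tfrac{5p}8\kappa\alpha_i\big)P_{i+1},\qquad\pi_i=P_{i+1}-P_i .$$

These numbers are positive, and $P_s+\sum\pi_i=1$. Since $1-\frac{5p}8\kappa\alpha_i\le1-\frac{9p}{16}a_i\le(1+a_i)^{-9p/16}$, we have $P_i\le(\Lambda_i/\Lambda_n)^{9p/16}$. Using $\Lambda_s=r_s^{-2}$, and (6) with $\theta=9/16$, we obtain

$$P_sr_s^p\le\Lambda_n^{-p/2},\qquad E:=G_p\sum P_{i+1}t_i^p\le(3\delta)^p. \tag{8}$$

Multiply (4) at the index $i$ by $P_{i+1}$ and add. For all $y\in X$ this gives

$$\|x_n-y\|^p\le P_s\|x_s-y\|^p+\sum\pi_i\|x_i-y\|^p-\frac8{5\kappa}\sum\pi_i\langle v_i,J_p(x_i-y)\rangle+E. \tag{9}$$

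*Distances from $x_s$.* Let $h_i=\|x_i-x_s\|$. By (7) and Young's inequality,

$$p\langle v_i,J_p(x_i-x_s)\rangle\ge p\kappa h_i^p-pr_sh_i^{p-1}\ge\kappa h_i^p-\kappa(r_s/\kappa)^p .$$

Thus (4) yields $h_{i+1}^p\le(1-\kappa\alpha_i)h_i^p+\kappa\alpha_i(r_s/\kappa)^p+G_pt_i^p$. Induction and (6) show that

$$H:=\max_{s\le i\le n}h_i^p\le(r_s/\kappa)^p+G_p\sum t_i^p\le2G_p(n-s)^{1-p/2}(r_s/\kappa)^p .$$

By (8), $P_sH\le2\delta^p$.

*Distances between iterates.* Set

$$V=\sum_m\pi_m\|x_n-x_m\|^p,\qquad Q=\sum_{i,m}\pi_i\pi_m\|x_i-x_m\|^p .$$

The triangle inequality gives $Q\le2^pV\le4V$. As $J_p$ is odd, symmetrization and (7) give

$$\sum_{i,m}\pi_i\pi_m\langle v_i,J_p(x_i-x_m)\rangle=\frac12\sum_{i,m}\pi_i\pi_m\langle v_i-v_m,J_p(x_i-x_m)\rangle\ge\frac\kappa2Q .$$

Now take $y=x_m$ in (9), multiply by $\pi_m$ and add. We find

$$V\le P_sH+\tfrac15Q+E\le(5\delta)^p+\tfrac45V .$$

Hence $V\le(25\delta)^p$ and $P_sH+V\le(27\delta)^p$.

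*Distance from $x^*$.* Let $Z=(P_se_s^p+\sum\pi_ie_i^p)^{1/p}$. Minkowski's inequality and the last bound give $Z\le e_n+27\delta$. By convexity and $p\le2$,

$$Z^p\le\frac{e_n^p}{1-\tau/2}+\frac\tau2\Big(\frac{54\delta}\tau\Big)^p .$$

Since $\langle v_i,J_p(z_i)\rangle\ge ke_i^p$, inequality (9) with $y=x^*$ implies

$$e_n^p\le(1-\tau)Z^p+\tau P_se_s^p+E .$$

From $e_s\le r_s/k$ and (8) we get $P_se_s^p\le(\delta/\tau)^p$ and $E\le\tau(3\delta/\tau)^p$. Finally, $(1-\tau)/(1-\tau/2)\le1-\tau/2$. Combining these inequalities and dividing by $\tau/2$, we arrive at

$$e_n^p\le(54^p+2+2\cdot3^p)(\delta/\tau)^p\le(62\delta/\tau)^p. \qquad\square$$

We can now prove the main result.

**Theorem 3.4.** *Let $X$ be uniformly smooth. Let $T:X\to X$ be strongly pseudocontractive with constant $k\in(0,1]$, bounded on bounded sets, and have a fixed point $x^*$. Then the iterates of Algorithm 3.1 have the following properties.*

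*(a) $M:=\sup_nr_n$ is finite and $x_n\to x^*$ strongly.*

*(b) If $\|x-Tx\|\le L\|x-x^*\|$ near $x^*$ for some $L$, then $\|x_n-x^*\|=O(\gamma^n)$ for some $\gamma<1$.*

*If $X$ is $p$-smooth and $q=p/(p-1)$, then in addition:*

*(c) $\displaystyle\limsup_{n\to\infty}n^{1/q}\|x_n-x^*\|\le G_p^{1/p}\,\frac{M^*}k$.*

*(d) If $\|x-Tx\|\le L\|x-x^*\|^\nu$ near $x^*$ for some $L$ and $0<\nu<1$, then $\|x_n-x^*\|=O\big(n^{-1/(q(1-\nu))}\big)$.*

*(e) Let $N_0=\lceil\frac5k\ln\frac2k\rceil$. If any of the at most $1+10\ln(1/k)$ phases begins at $s$ and contains $n\ge s+2N_0$, then*

$$\|x_n-x^*\|\le124\,G_p^{1/p}\,\frac Mk\,(n-s)^{-1/q}.$$

**Proof.** In Steps 1–6, $s$ is the first index of the last phase and $n\ge s$.

*Step 1: the residuals are bounded.* By (5), $t_n\le r_s/k$. The points $w_n=x^*+\alpha_nv_n$ are therefore bounded, and $\|Aw_n\|\le M_1$ for some $M_1$. Since $x_n-w_n=z_{n+1}$, strong accretivity at $x_n$ and $w_n$ gives

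$$e_{n+1}^2=\langle z_n-\alpha_nv_n,J(z_{n+1})\rangle\le e_ne_{n+1}-k\alpha_ne_{n+1}^2+\alpha_nM_1e_{n+1}.$$

Hence $(1+k\alpha_n)e_{n+1}\le e_n+\alpha_nM_1$, and so $e_n\le\max\{e_s,M_1/k\}$. It follows that $M<\infty$.

Steps 2–6 use only the boundedness of $(r_n)$ and $(g_n)$, and are valid for any $C$.

*Step 2: proof of (a).* By (5), the increments of $\Lambda_n$ are bounded away from zero. Thus $\Lambda_n\to\infty$, which implies $\sum\alpha_n=\infty$ and $t_n\to0$. From (2),

$$e_{n+1}^2\le e_n^2-2\alpha_n\langle v_n,J(z_n)\rangle+2\alpha_nr_n\|J(z_{n+1})-J(z_n)\|. \tag{10}$$

The last norm tends to zero because $e_n\le M/k$ and $t_n\to0$. For every $\varepsilon>0$ we therefore have $e_{n+1}^2-\varepsilon\le(1-2k\alpha_n)(e_n^2-\varepsilon)$ for large $n$. As $\sum\alpha_n=\infty$, this proves $e_n\to0$.

*Step 3: the observed constant is valid at $x^*$.* We claim that

$$\langle v_i,J(z_i)\rangle\ge k_\infty e_i^2\qquad\text{for all }i. \tag{11}$$

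Fix $i$. For all $n$ we have $\langle v_i-v_n,J(x_i-x_n)\rangle\ge k_\infty\|x_i-x_n\|^2$. Since $x_n\to x^*$ and $(v_n)$ is bounded,

$$\limsup_{n\to\infty}\langle v_n,J(z_i)\rangle\le\langle v_i,J(z_i)\rangle-k_\infty e_i^2 .$$

If the right-hand side were negative, then $\langle x_{n+1}-x_n,J(z_i)\rangle\ge c\alpha_n$ for some $c>0$ and all large $n$. This is impossible, since $(x_n)$ is bounded and $\sum\alpha_n=\infty$.

*Step 4: proof of (b).* Consider $n$ so large that $r_n\le Le_n$. The vector $z_{n+1}/e_n$ lies within $L\alpha_n$ of the unit vector $z_n/e_n$. By homogeneity and uniform continuity of $J$, there is $\alpha_*>0$ such that

$$r_n\|J(z_{n+1})-J(z_n)\|\le\tfrac14k_\infty e_n^2\qquad\text{whenever }\alpha_n\le\alpha_* .$$

For these $n$, (10), (11) and $k_n\le\frac{10}9k_\infty$ give $e_{n+1}^2\le(1-a_n)e_n^2$, and hence $\Lambda_{n+1}e_{n+1}^2\le\Lambda_ne_n^2$.

If instead $\alpha_n>\alpha_*$, then $k^3\Lambda_ne_n^2\le k_n\Lambda_nr_n^2<1/\alpha_*$, and hence $\Lambda_{n+1}e_{n+1}^2\le2(1+L)^2/(k^3\alpha_*)$.

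Thus $(\Lambda_ne_n^2)$ is bounded, and so is $(\Lambda_nr_n^2)$. Then $\inf\alpha_n>0$, so $\Lambda_n$ grows geometrically and $e_n$ decays geometrically.

*Step 5: proof of (c).* Fix $\theta\in(1/2,1)$ and choose $m\ge s$ with $\theta k_m\le k_\infty$. For $n\ge m$, (4) and (11) yield

$$e_{n+1}^p\le(1-p\theta a_n)e_n^p+G_pt_n^p\le(\Lambda_n/\Lambda_{n+1})^{p\theta}e_n^p+G_pt_n^p .$$

Iterating and using (6), we get

$$e_n^p\le\Big(\frac{\Lambda_m}{\Lambda_n}\Big)^{p\theta}e_m^p+\frac{G_p\,n^{1-p/2}}{((2\theta-1)k^2\Lambda_n)^{p/2}} .$$

Let $M'>M^*$. Since $\limsup r_n\le M^*$ and $\Lambda_n\to\infty$, (5) shows that $\Lambda_n\ge n/M'^2$ for large $n$. As $p\theta>p/2\ge p-1$, we conclude that

$$\limsup_{n\to\infty}n^{p-1}e_n^p\le G_p(2\theta-1)^{-p/2}(M'/k)^p .$$

Now let $\theta\uparrow1$ and $M'\downarrow M^*$.

*Step 6: proof of (d).* Put $\eta=2/p-1\in[0,1)$. Below, $n$ is large and $c_1,c_2,c_3$ are positive constants. Lemma 3.3 gives $e_n^2=O(n^\eta/\Lambda_n)$. Hence both $r_n^2$ and $g_n/(k_n\Lambda_n)$ are $O(n^{\nu\eta}\Lambda_n^{-\nu})$, and (5) gives $\Lambda_{n+1}-\Lambda_n\ge c_1\Lambda_n^\nu n^{-\nu\eta}$. Since $\Lambda_{n+1}\le2\Lambda_n$,

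$$\Lambda_{n+1}^{1-\nu}-\Lambda_n^{1-\nu}\ge(1-\nu)\Lambda_{n+1}^{-\nu}(\Lambda_{n+1}-\Lambda_n)\ge c_2n^{-\nu\eta}.$$

Summation yields $\Lambda_n^{1-\nu}\ge c_3n^{1-\nu\eta}$. Therefore $e_n^{2(1-\nu)}=O(n^{\eta-1})=O(n^{-2/q})$.

*Step 7: proof of (e).* Let $s$ now begin an arbitrary phase, and put $u_i=M^2\Lambda_i$ on this phase. Then $u_s\ge1$, and (5) with $g_i=2$ gives

$$u_{i+1}-u_i\ge\frac{u_i}{u_i+2/k}.$$

While $u_i<2/k$, we have $\ln(u_{i+1}/u_i)\ge\ln(1+k/4)\ge k/5$. So $u_i\ge2/k$ after at most $N_0$ steps, and from then on $u_{i+1}-u_i\ge1/2$. For $n\ge s+2N_0$ this gives $\Lambda_n\ge(n-s)/(4M^2)$. Lemma 3.3 completes the proof. □

**Remark 3.5.** Some phase contains at least $(n+1)/(1+10\ln(1/k))$ of the indices $0,\dots,n$. The last iterate of the longest such stretch can be identified without knowing $k$. Once this stretch has more than $2N_0$ indices, (e) bounds the error of that iterate by an absolute constant times

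$$G_p^{1/p}\,\frac Mk\Big(\frac{1+\ln(1/k)}n\Big)^{1/q}.$$

## 4. Parameter-free Mann iterations on convex subsets

If $C$ is bounded, then $r_n\le\operatorname{diam}C$ and Step 1 is unnecessary. All of Theorem 3.4 then holds for $T:C\to C$, with $M\le\operatorname{diam}C$.

For general $C$ the points $w_n$ of Step 1 may lie outside $C$. That step also fails if $T$ is unbounded on some bounded set. In $p$-smooth spaces, stronger damping removes both obstacles.

**Algorithm 4.1 [Damped parameter-free Mann iteration].** *Proceed as in Algorithm 3.1, but use $g_n=2\exp(r_n)$ in $(S_3)$.*

We cannot exclude in advance that the damped steps are summable. The next lemma deals with this case. It compares the sequence with itself through a two-index recursion, as in Crandall and Liggett [5]. Random walks have been used for such recursions in [4].

**Lemma 4.2.** *Let $X$ be $p$-smooth. If an iteration (1) in $C$ with $\alpha_n>0$ satisfies $\sum\alpha_n<\infty$ and $\sum t_n^p<\infty$, then it converges strongly.*

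**Proof.** Put

$$F(i,m)=\|x_i-x_m\|^p+G_p\sum_{l\ge i}t_l^p+G_p\sum_{l\ge m}t_l^p .$$

Two applications of (4), together with accretivity, give

$$\frac{F(i+1,m)-F(i,m)}{\alpha_i}+\frac{F(i,m+1)-F(i,m)}{\alpha_m}\le0. \tag{12}$$

Fix $n$. We may assume $F(n,n)>0$, since otherwise the sequence is eventually constant.

Start two counters at $n$. A counter stays at $i$ for an exponentially distributed time of mean $\alpha_i$ and then moves to $i+1$. All waiting times are independent. Observed at its successive jumps, the pair of counters is a Markov chain. It moves from $(i,m)$ to $(i+1,m)$ or $(i,m+1)$ with probabilities proportional to $1/\alpha_i$ and $1/\alpha_m$. By (12), $F$ is a nonnegative supermartingale along this chain. By the maximal inequality it stays below $2F(n,n)$ with probability at least $1/2$.

Since $\sum\alpha_i<\infty$, each counter reaches infinity in an almost surely finite time. The two times are independent and have densities, so they are almost surely different. Along the chain, therefore, one coordinate runs through all integers $i\ge n$ while the other is eventually constant.

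As $F$ is symmetric, there is thus an $m$ with $\|x_i-x_m\|^p\le2F(n,n)$ for all large $i$. Since $F(n,n)\to0$, the sequence $(x_i)$ is Cauchy. □

**Theorem 4.3.** *Let $X$ be $p$-smooth, let $C\subset X$ be closed and convex, and let $T:C\to C$ be strongly pseudocontractive with constant $k\in(0,1]$ and fixed point $x^*$. Suppose that $C=X$ or that $T$ is locally bounded on $C$. Then the iterates of Algorithm 4.1 satisfy assertions (a)–(d) of Theorem 3.4.*

**Proof.** By Lemma 2.3, $T$ is locally bounded in both cases. In particular $M^*<\infty$. The step $\alpha_n$ is at most $\exp(-r_n)$ and at most $(k\Lambda_nr_n^2)^{-1}$, so it is at most their geometric mean. Hence

$$\frac{t_n^p}{\alpha_n}=r_n^p\alpha_n^{p-1}\le r_n\exp\Big(-\frac{p-1}2r_n\Big)(k\Lambda_n)^{-(p-1)/2}\le c\,\Lambda_n^{-(p-1)/2}$$

with $c$ independent of $n$. Recall that $(\Lambda_n)$ increases during the last phase.

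If $\sum\alpha_n<\infty$, then $\sum t_n^p<\infty$, and $(x_n)$ converges by Lemma 4.2. If $\sum\alpha_n=\infty$, then $\Lambda_n\to\infty$. In this case (4) gives $e_{n+1}^p\le(1-pk\alpha_n)e_n^p+o(\alpha_n)$, and $e_n\to0$ as in Step 2.

Either way $(x_n)$ converges to a point of $C$. By local boundedness, $(r_n)$ and $(g_n)$ are bounded. Steps 2–6 of the proof of Theorem 3.4 now apply. □

The choice $Tx=f+x-Sx$, for which $Ax=Sx-f$, gives the result for operator equations.

**Corollary 4.4.** *Let $X$ be $p$-smooth, let $S:X\to X$ be strongly accretive with constant $k\in(0,1]$, and suppose that $Sx^*=f$. Then Algorithm 4.1 converges to $x^*$ from every starting point, and*

$$\limsup_{n\to\infty}n^{1/q}\|x_n-x^*\|\le\frac{G_p^{1/p}}k\,\limsup_{x\to x^*}\|Sx-f\|<\infty .$$

## 5. Lower bounds

A *deterministic method on $C$* is any rule which, for each $n\ge0$, computes from $Tx_0,\dots,Tx_{n-1}$ an evaluation point $x_n\in C$ and an estimate $y_n\in X$ of the fixed point. The rule may depend on the space and on the constants $k$ and $M$ below. This covers Mann, Ishikawa, Noor and multi-step iterations, with $n$ counting the evaluations of $T$. Following Nemirovski and Yudin [13], we construct the operator while the method runs.

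**Theorem 5.1.** *Let $X$ be an infinite-dimensional Hilbert space, $k\in(0,1]$ and $M>0$. For every deterministic method on $X$ there is a strongly pseudocontractive $T:X\to X$ with constant $k$ and fixed point $x^*$ such that $\|x-Tx\|\le M+k\|x-x^*\|$ for all $x$, and*

$$\liminf_{n\to\infty}\sqrt n\,\|y_n-x^*\|\ge M/k .$$

This operator is bounded on bounded sets and has $M^*\le M$. Since $G_2=1$, the constant in Theorem 3.4(c) is best possible.

**Proof.** Take $0<\rho_0<M/k$, and define positive numbers by $\sigma_n=k\rho_n^2/M$ and $\rho_{n+1}^2=\rho_n^2-\sigma_n^2$. Then $\rho_n\downarrow0$ and $\rho_{n+1}^{-2}-\rho_n^{-2}\to k^2/M^2$. Consequently

$$\sqrt n\,\rho_n\to M/k,\qquad\sum_{i\ge n}\sigma_i^2=\rho_n^2 .$$

We shall choose orthonormal vectors $u_n$, and write

$$c_n=\sum_{i<n}\sigma_iu_i,\qquad d_n=-kc_n-Mu_n .$$

The method will receive the values $Tx_i=(1-k)x_i-b_i$, where $b_i\in\operatorname{conv}\{d_0,\dots,d_i\}$. We maintain inductively that $\{(x_i,b_i):i<n\}$ is monotone and that

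$$\langle b_i+kc_n,x_i-c_n\rangle\ge k\rho_n^2\qquad(i<n). \tag{13}$$

Suppose that the method has produced $x_n$ and $y_n$. Choose a unit vector $u_n$ orthogonal to $u_0,\dots,u_{n-1}$ and to all $x_i,y_i$ with $i\le n$. Put $w=c_n+\rho_nu_n$. By (13), the set remains monotone when $(w,-kw)$ is added. Lemma 2.4 gives a convex combination

$$b=\sum_{i<n}\lambda_ib_i+\lambda(-kw)$$

such that $(x_n,b)$ can be added as well. If $x_n$ equals an earlier $x_i$, we take $b=b_i$ and $\lambda=0$. Define

$$h=\sum_{i<n}\lambda_ib_i-\lambda kc_n,\qquad b_n=h-\lambda Mu_n=\sum_{i<n}\lambda_ib_i+\lambda d_n .$$

The vector $b_n-b$ is a multiple of $u_n$, so it is orthogonal to $x_n-x_i$ for $i<n$. Thus $\{(x_i,b_i):i\le n\}$ is monotone. The relation $\langle b+kw,x_n-w\rangle\ge0$ reads $\langle h+kc_n,x_n-c_n\rangle\ge(1-\lambda)k\rho_n^2$. Therefore

$$\langle b_n+kc_{n+1},x_n-c_{n+1}\rangle=\langle h+kc_n,x_n-c_n\rangle+\lambda M\sigma_n-k\sigma_n^2\ge k\rho_{n+1}^2 .$$

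For $i<n$, passing from $n$ to $n+1$ lowers both sides of (13) by $k\sigma_n^2$. This completes the induction.

Let $x^*=\sum_i\sigma_iu_i$. The vector $x^*-c_n$ has norm $\rho_n$ and is orthogonal to $c_n$, $x_n$ and $y_n$. Hence $\|y_n-x^*\|\ge\rho_n$ and $x_n\ne x^*$. Letting $n\to\infty$ in (13) shows that $Bx_i=b_i$ and $Bx^*=-kx^*$ define a monotone function. Furthermore,

$$\|d_n+kx^*\|^2=k^2\rho_n^2-2kM\sigma_n+M^2=M^2-k^2\rho_n^2 .$$

So $B$ takes its values in the closed ball $K$ of radius $M$ about $-kx^*$. By Lemma 2.4 and Zorn's lemma it extends to a monotone function $B:X\to K$.

The map $T=(1-k)I-B$ reproduces all the values given to the method. It is strongly pseudocontractive with constant $k$ and fixes $x^*$. The growth bound follows from $x-Tx=k(x-x^*)+(Bx+kx^*)$. □

For $\ell_p$ we use the classical maximum function of [13]. Its subgradients turn out to be accretive in this norm.

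**Theorem 5.2.** *Let $1<p\le2$, $k\in(0,1]$, $M>0$ and $n\ge1$. For every deterministic method on $\ell_p$ there is a strongly pseudocontractive $T:\ell_p\to\ell_p$ with constant $k$ and fixed point $x^*$ such that*

$$\|y_n-x^*\|\ge\frac M{2k}\,n^{-1/q}.$$

*Moreover, $T$ is bounded on bounded sets, maps the ball $\|x\|\le M/k$ into itself, and satisfies $\|x-Tx\|\le2M$ on this ball.*

**Proof.** For $l=0,\dots,n-1$, on receiving $x_l$, select an unused coordinate $i_l\in\{1,\dots,2n\}$ at which $|x_l(i)|$ is largest among the unused ones. Select a sign $\sigma_l$ with $\sigma_lx_l(i_l)\ge0$. On receiving $y_n$, call the remaining coordinates $i_n,\dots,i_{2n-1}$ and select their signs so that $\sigma_ly_n(i_l)\ge0$.

Let $\varphi_l(x)=\sigma_lx(i_l)$, and let $u_l$ be $\sigma_l$ times the $i_l$-th unit vector. Put

$$x^*=-\frac M{2kn}\sum_{l<2n}u_l,\qquad Bx^*=-kx^* .$$

For $x\ne x^*$ put $Bx=Mu_l$, where $l$ is the least index maximizing $\varphi_l(x)$. Let $T=(1-k)I-B$.

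This definition is not circular. Indeed, for $l<n$ we have $\varphi_l(x_l)\ge0>\varphi_l(x^*)$, and $\varphi_m(x_l)\le\varphi_l(x_l)$ for $m>l$. So $Tx_l$ depends only on choices already made.

If $l$ is a maximizing index for $x$ and $m$ is one for $y$, then $\varphi_l(x-y)\ge\varphi_m(x-y)$. Since $\langle u_l,J_p(z)\rangle=|\varphi_l(z)|^{p-1}\operatorname{sign}\varphi_l(z)$, it follows that $\langle u_l-u_m,J_p(x-y)\rangle\ge0$. At $x^*$ every index is maximizing, and $Bx^*$ is the mean of the vectors $Mu_l$. Hence $B$ is accretive.

Together with $\|Bx\|\le M$, this gives the stated properties of $T$. Finally, $y_n-x^*$ has $n$ coordinates of modulus at least $M/(2kn)$. □

Started at $0$, Algorithm 3.1 has $r_n\le2M$ for these operators. For large $n$, the bound of Remark 3.5 is therefore optimal in $\ell_p$ up to a constant and the factor $(1+\ln(1/k))^{1/q}$.

Lastly, we show that smoothness cannot be dropped altogether.

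**Theorem 5.3.** *If $X$ is not smooth, it contains a compact convex set $C$ with the following property. For every deterministic method on $C$ there is a strongly pseudocontractive $T:C\to C$ with constant $1$ and with a fixed point to which $(y_n)$ does not converge.*

**Proof.** Let $u$ be a unit vector with distinct norming functionals $\varphi_+$ and $\varphi_-$. They are linearly independent, so there is $w$ with $\varphi_\pm(w)=\pm1$. Put $C=\{au+hw:|a|,|h|\le1\}$, and denote the coefficient of $w$ in $x$ by $h(x)$.

Let $|c|\le1$. Some convex combination of $\varphi_+$ and $\varphi_-$ vanishes at $w+cu$. Hence $z=au+h(w+cu)$ has $\|z\|\ge|a|$. If $h>0$ and $j\in J(z)$, then

$$\langle w+cu,j\rangle=h^{-1}\big(\|z\|^2-a\langle u,j\rangle\big)\ge0. \tag{14}$$

For $|h_0|\le1/2$ define

$$T_\pm x=\begin{cases}-w,&h(x)>h_0,\\ h_0w\pm u/2,&h(x)=h_0,\\ w,&h(x)<h_0.\end{cases}$$

If $h(x)=h(y)$, then $T_\pm x=T_\pm y$. If $h(x)>h(y)$, then $T_\pm y-T_\pm x$ is a nonnegative multiple of some $w+cu$ with $|c|\le1$. By (14), both maps are strongly pseudocontractive with constant $1$. Their fixed points $h_0w\pm u/2$ are distinct.

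While the method runs, choose nested nondegenerate closed intervals $I_n\subset[-1/2,1/2]$ with $h(x_n)\notin I_n$. Return $-w$ if $h(x_n)$ lies above $I_n$, and $w$ otherwise. For $h_0\in\bigcap I_n$ these answers agree with both $T_+$ and $T_-$. The sequence $(y_n)$ cannot converge to both fixed points. □

## 6. Conclusions

In infinite-dimensional Hilbert spaces, ignorance of $k\in(0,1]$ costs nothing asymptotically. For strong pseudocontractions of the space with a fixed point, a Mann iteration attains the best worst-case constant available to any deterministic method. The same step-size rule gives the order $n^{-1/q}$ in $p$-smooth spaces without being told $p$.

The price lies in the computation of $k_n$. It requires storing the pairs $(x_i,v_i)$ and evaluating up to $n$ new quotients at step $n$, though no further values of $T$. We have not determined the optimal constant in $\ell_p$ for $p<2$, nor whether the logarithm in Remark 3.5 can be reduced.
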